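\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short convergence proof for the Levenberg-Marquardt method with Singular Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boos, Gon\c{c}alves and Baz\'an showed that, under a completeness condition, the Levenberg-Marquardt method retains its convergence properties when the scaling matrix is singular. It is locally quadratically convergent under an error bound, and with a line-search all of its limit points are stationary. We give a short, self-contained proof of these results, with the same rate constant and a convergence radius at least as large. The proof needs no matrix decomposition and no external convergence theorem. It rests on Pythagoras' identity, a sequence of nested balls and the continuity of the search direction. It also covers scaling matrices that change with the iteration.
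\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F:\R^n\to\R^m$ be continuously differentiable, with Jacobian $J$ and zero set $X^*:=\{x\in\R^n \mid F(x)=0\}$. Our subject is the least-squares problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\ \phi(x):=\frac12\|F(x)\|^2
\end{equation}
and its solution by the Levenberg-Marquardt method with Singular Scaling (LMMSS),
\begin{align}
(J_k^TJ_k+\lambda_kL^TL)\,d_k&=-J_k^TF_k,\label{s1}\\
x_{k+1}&=x_k+\alpha_kd_k.\label{s2}
\end{align}
Here $F_k=F(x_k)$, $J_k=J(x_k)$, $\lambda_k$ is the damping parameter and $\alpha_k$ is the step-size. The matrix $L\in\R^{p\times n}$ may have a non-trivial null space, as do the discrete derivatives that promote smoothness in inverse problems \cite{Hansen}.

For $L=I$ and $\lambda_k=\|F_k\|^2$, Yamashita and Fukushima \cite{YF} proved that $\dist(x_k,X^*)$ tends to zero quadratically under a local error bound. Fan and Yuan \cite{FY} obtained this rate for the iterates themselves; see also the general framework of Fischer \cite{Fischer} and the survey \cite{FIS}.

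The singular case is due to Boos, Gon\c{c}alves and Baz\'an \cite{BGB}. Their main result is local quadratic convergence \cite[Theorem~3.4]{BGB}, and they complement it with two theorems on a line-search version \cite[Theorems~4.2 and~4.3]{BGB}. Their analysis is built on the generalized singular value decomposition (GSVD) of the pair $(J_k,L)$, which is also used in the later work on nonzero residuals \cite{FBGB24} and on noisy data \cite{FBGB25}.

Our purpose is to prove all three theorems by simpler means. There are three changes.
\begin{itemize}
\item[(a)] The GSVD is not needed. Pythagoras' identity for the linear subproblem, evaluated at two points, gives all the information about the step that the local theory requires.
\item[(b)] In \cite{BGB}, the passage from one step to the whole sequence is referred to \cite{YF}, where an induction with summed step lengths confines the iterates and a separate Cauchy estimate gives their convergence. Here both facts, and the quadratic rate of the iterates, follow from one inclusion between balls.
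\item[(c)] The global theorem needs no estimate of the direction. The proof in \cite{BGB} bounds two GSVD factors, maximizes an auxiliary function, applies Ostrowski's theorem, and then invokes the convergence theorem for gradient-related directions \cite[Proposition~1.2.1]{Bertsekas}. We use only that $d_k$ is a descent direction depending continuously on $x_k$.
\end{itemize}

Each of these devices is classical, and our contribution is to show that they suffice. The identity in (a) is standard for linear least squares \cite{Bjorck}, and the least-squares form of \eqref{s1} is recorded in \cite{BGB,FBGB25}. The balls in (b) are in the tradition of Kantorovich-type arguments and nondiscrete induction \cite{PP}. The argument in (c) is Polak's principle of locally uniform decrease \cite{Polak}. We keep two ideas from the earlier proofs: the comparison of the step with the displacement to a nearest solution, from \cite{YF}, and the use of completeness to bound $\|d_k\|$ through $\|J_kd_k\|$ and $\|Ld_k\|$, from \cite{BGB}. No cited result is used in our proofs.

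Section~\ref{sec:pre} describes the search direction. The local theorem is proved in Section~\ref{sec:local} and the two global theorems in Section~\ref{sec:global}. Section~\ref{sec:app} applies the same proofs to variable scaling matrices, and Section~\ref{sec:final} contains closing comments.

\section{Preliminaries and an auxiliary result}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B(x,R)$ for the closed ball with center $x$ and radius $R\ge0$. The next two hypotheses, taken from \cite{BGB}, are in force throughout.

\begin{assumption}[Completeness]\label{A1}
There is $\gamma>0$ such that
\begin{equation}\label{complete}
\gamma\|v\|^2\le\|J(x)v\|^2+\|Lv\|^2,\quad\forall x,v\in\R^n.
\end{equation}
\end{assumption}

\begin{assumption}\label{A2}
At each iteration, $\lambda_k=\|F(x_k)\|^2$.
\end{assumption}

The additional requirements of \cite{BGB}, that $m\ge n\ge p$ and that $L$ have full rank, will not be needed.

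By Assumption~\ref{A2}, the direction depends only on the current point. Namely, $d_k=d(x_k)$, where for $x\notin X^*$
\[
d(x):=-H(x)^{-1}J(x)^TF(x),\qquad H(x):=J(x)^TJ(x)+\|F(x)\|^2L^TL.
\]
On $X^*$ we set $d(x):=0$, so that a sequence which reaches a solution stays there. When $x$ is fixed, we abbreviate $F(x)$, $J(x)$, $H(x)$, $d(x)$ and $\|F(x)\|^2$ to $F$, $J$, $H$, $d$ and $\lambda$, and we put
\[
\theta(v):=\|F+Jv\|^2+\lambda\|Lv\|^2.
\]

\begin{lemma}\label{lem:dir}
On the open set $\R^n\setminus X^*$, the matrix $H(x)$ is positive definite, the map $x\mapsto d(x)$ is continuous, and
\begin{equation}\label{pyth}
\theta(v)=\theta(d)+\|J(v-d)\|^2+\lambda\|L(v-d)\|^2,\quad\forall v\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Since $\lambda>0$, \eqref{complete} shows that $v^THv=\|Jv\|^2+\lambda\|Lv\|^2>0$ for $v\ne0$. Thus $d(x)$ is well-defined, and it is continuous because $F$, $J$ and matrix inversion are. For \eqref{pyth}, expand the squares in $\theta(d+w)$ with $w=v-d$. The cross terms add up to $2w^T(J^TF+Hd)=0$.
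\end{proof}

\section{Local convergence}\label{sec:local}

Fix $x^*\in X^*$ and $\delta>0$, and write $\rho(x):=\dist(x,X^*)$. We need the two local hypotheses of \cite{BGB} at this one solution.

\begin{assumption}\label{A3}
There is $c_1>0$ such that
\begin{equation}\label{lin}
\|F(y)-F(x)-J(x)(y-x)\|\le c_1\|y-x\|^2,\quad\forall x,y\in B(x^*,2\delta).
\end{equation}
\end{assumption}

\begin{assumption}[Error bound]\label{A4}
There is $c_2>0$ such that
\begin{equation}\label{eb}
c_2\,\rho(x)\le\|F(x)\|,\quad\forall x\in B(x^*,2\delta).
\end{equation}
\end{assumption}

Let $c_F$ be a Lipschitz constant of $F$ on $B(x^*,2\delta)$; one exists because $J$ is continuous. The following constants coincide with those of \cite{BGB}:
\begin{equation}\label{const}
c_3:=\sqrt{\frac{c_F^2+c_1^2/c_2^2+\|L\|^2}{\gamma}},\quad
c_4:=\sqrt{c_1^2+c_F^2\|L\|^2},\quad
c_5:=\frac{c_4+c_1c_3^2}{c_2}.
\end{equation}
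We first examine a single step.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{A1}--\ref{A4}, every $x\in B(x^*,\delta)$ satisfies $\|d(x)\|\le c_3\,\rho(x)$. If $x^+:=x+d(x)$ also lies in $B(x^*,\delta)$, then
\begin{equation}\label{step}
c_2\,\rho(x^+)\le\|F(x^+)\|\le c_2c_5\,\rho(x)^2.
\end{equation}
\end{lemma}

\begin{proof}
The case $x\in X^*$ is trivial. Otherwise, let $x+e$ be a point of the closed set $X^*$ nearest to $x$, and put $\rho=\|e\|=\rho(x)$. As $\rho\le\delta$, this point lies in $B(x^*,2\delta)$. Hence \eqref{lin}, \eqref{eb} and the definition of $c_F$ give
\[
\|F+Je\|\le c_1\rho^2\qquad\text{and}\qquad c_2^2\rho^2\le\lambda\le c_F^2\rho^2.
\]
Taking $v=0$ and $v=e$ in \eqref{pyth}, we find
\begin{align*}
\|Jd\|^2&\le\theta(0)=\lambda,\\
\|F+Jd\|^2+\lambda\|Ld\|^2=\theta(d)&\le\theta(e)\le c_1^2\rho^4+\lambda\|L\|^2\rho^2.
\end{align*}
Therefore $\|F+Jd\|\le c_4\rho^2$ and, by \eqref{complete},
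\[
\gamma\|d\|^2\le\|Jd\|^2+\|Ld\|^2\le\lambda+\frac{c_1^2\rho^4}{\lambda}+\|L\|^2\rho^2\le\gamma c_3^2\rho^2.
\]
Finally, if $x^+\in B(x^*,\delta)$, then \eqref{eb} and \eqref{lin} yield
\[
c_2\,\rho(x^+)\le\|F(x^+)\|\le\|F+Jd\|+c_1\|d\|^2\le(c_4+c_1c_3^2)\rho^2.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{A1}--\ref{A4}, run LMMSS with $\alpha_k=1$ from a point $x_0\in B(x^*,r)$, where
\[
r:=\min\left\{\frac{\delta}{1+2c_3},\frac{1}{2c_5}\right\}.
\]
Then the iterates remain in $B(x^*,\delta)$ and converge to some $\hat x\in X^*\cap B(x^*,\delta)$. Moreover, with $\rho_k:=\dist(x_k,X^*)$, for every $k\ge0$,
\[
\rho_{k+1}\le c_5\rho_k^2\le\frac{\rho_k}{2}
\qquad\text{and}\qquad
\|x_{k+1}-\hat x\|\le2c_3c_5\|x_k-\hat x\|^2.
\]
\end{theorem}

\begin{proof}
We show that the balls $B_k:=B(x_k,2c_3\rho_k)$ are nested. Suppose that $\rho_k\le r$ and $B_k\subseteq B(x^*,\delta)$, which holds for $k=0$ because $\rho_0\le\|x_0-x^*\|\le r$ and $(1+2c_3)r\le\delta$. By Lemma~\ref{lem:step}, $\|x_{k+1}-x_k\|\le c_3\rho_k$. In particular $x_{k+1}\in B_k$, so \eqref{step} applies and gives $\rho_{k+1}\le c_5\rho_k^2\le\rho_k/2$. The center has moved by at most half the radius, and the new radius is at most half the old one. Hence $B_{k+1}\subseteq B_k$, and the induction continues.

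These nested closed balls have radii tending to zero, so their centers converge to their unique common point $\hat x\in B(x^*,\delta)$. Since $\rho(\hat x)=\lim\rho_k=0$, we have $\hat x\in X^*$. Lastly, $\hat x\in B_{k+1}$ gives
\[
\|x_{k+1}-\hat x\|\le2c_3\rho_{k+1}\le2c_3c_5\rho_k^2\le2c_3c_5\|x_k-\hat x\|^2.\qedhere
\]
\end{proof}

This contains \cite[Theorem~3.4]{BGB}, whose radius $\min\{\delta/(2+4c_3),1/(2c_5)\}$ does not exceed $r$, and whose quadratic rate is stated for the distances $\rho_k$.

\section{Global convergence}\label{sec:global}

Algorithm~\ref{alg} is the line-search method of \cite{BGB}. We omit the stopping test: at a stationary point $d(x)=0$, so the sequence is constant from there on.

\begin{algorithm}[ht]
\caption{LMMSS with Armijo backtracking \cite{BGB}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$ and $\nu,\eta,\vartheta\in(0,1)$
\For{$k=0,1,\dots$}
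\State $d_k=d(x_k)$
\If{$\|F(x_k+d_k)\|\le\vartheta\|F(x_k)\|$} \Comment{Residual test}
\State $\alpha_k=1$
\Else \Comment{Backtracking}
\State let $\alpha_k$ be the largest $t\in\{1,\eta,\eta^2,\dots\}$ with
\[
\phi(x_k+td_k)-\phi(x_k)\le\nu t\,\nabla\phi(x_k)^Td_k
\]
\EndIf
\State $x_{k+1}=x_k+\alpha_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Put $s(x):=-\nabla\phi(x)^Td(x)$. If $\nabla\phi(x)=J(x)^TF(x)$ is non-zero, then $x\notin X^*$ and, by Lemma~\ref{lem:dir}, $s(x)=\nabla\phi(x)^TH(x)^{-1}\nabla\phi(x)>0$. Since $\phi(x)-\phi(x+td(x))=t\,s(x)+o(t)$ and $\nu<1$, at such a point we have
\begin{equation}\label{armijo}
\phi(x)-\phi(x+td(x))>\nu t\,s(x)
\end{equation}
for all sufficiently small $t>0$. In particular, backtracking terminates.

The next result is \cite[Theorem~4.2]{BGB}. It allows $X^*$ to be empty.

\begin{theorem}\label{thm:global}
Under Assumptions~\ref{A1} and~\ref{A2}, the gradient $\nabla\phi$ vanishes at all limit points of the iterates of Algorithm~\ref{alg}.
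\end{theorem}

\begin{proof}
Iteration $k$ lowers $\phi$ by at least $(1-\vartheta^2)\phi(x_k)$ if the residual test is passed, and by at least $\nu\alpha_ks(x_k)\ge0$ otherwise. Since $\phi\ge0$, it follows that $\phi(x_k)-\phi(x_{k+1})\to0$.

Suppose that a subsequence converges to a point $\hat x$ with $\nabla\phi(\hat x)\ne0$, so that $\phi(\hat x)>0$ and $s(\hat x)>0$. Fix one $t\in\{1,\eta,\eta^2,\dots\}$ for which \eqref{armijo} holds at $\hat x$. By the continuity of $\phi$, $\nabla\phi$ and $d$, this strict inequality holds with the same $t$ in a neighborhood of $\hat x$. For $x_k$ in that neighborhood, backtracking cannot go below $t$, and so
\[
\phi(x_k)-\phi(x_{k+1})\ge\min\{(1-\vartheta^2)\phi(x_k),\ \nu t\,s(x_k)\}.
\]
Along the subsequence the right-hand side has a positive limit, a contradiction.
\end{proof}

It remains to see that the line-search preserves the local rate. The following statement contains \cite[Theorem~4.3]{BGB}.

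\begin{theorem}\label{thm:both}
Under Assumptions~\ref{A1} and~\ref{A2}, suppose that the iterates of Algorithm~\ref{alg} have a limit point $x^*\in X^*$ at which Assumptions~\ref{A3} and~\ref{A4} hold. Then $\alpha_k=1$ for all large $k$, and both $\dist(x_k,X^*)$ and $\|x_k-x^*\|$ tend to zero quadratically.
\end{theorem}

\begin{proof}
Choose $k_0$ with $\|x_{k_0}-x^*\|\le\min\{r,\vartheta/c_5\}$, and define $y_{k_0}=x_{k_0}$ and $y_{k+1}=y_k+d(y_k)$. By Theorem~\ref{thm:local}, $y_k\in B(x^*,\delta)$ and $\rho(y_k)\le\vartheta/c_5$ for all $k\ge k_0$. From \eqref{step} and \eqref{eb},
\[
\|F(y_{k+1})\|\le c_2c_5\,\rho(y_k)^2\le\vartheta c_2\,\rho(y_k)\le\vartheta\|F(y_k)\|.
\]
Each of these unit steps thus passes the residual test, and by induction $x_k=y_k$ and $\alpha_k=1$ for $k\ge k_0$. Theorem~\ref{thm:local} now gives convergence and both rates. The limit is $x^*$, because $x^*$ is a limit point.
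\end{proof}

\section{Application to variable scaling matrices}\label{sec:app}

The case of a matrix $L_k$ that changes with the iteration is left for future work in \cite[Section~6]{BGB}. The proofs above cover it when the hypotheses hold uniformly in $k$.

\begin{proposition}
Let the matrices $L_k\in\R^{p\times n}$ satisfy $\|L_k\|\le\ell$ and satisfy \eqref{complete} with a common $\gamma>0$. If iteration $k$ uses $L_k$ in place of $L$, then Theorems~\ref{thm:local}, \ref{thm:global} and~\ref{thm:both} remain true, with $\ell$ in place of $\|L\|$ in \eqref{const}.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:step} concerns one step, and its estimates depend on $L$ only through $\gamma$ and an upper bound for $\|L\|$. The proofs of Theorems~\ref{thm:local} and~\ref{thm:both} involve $L$ only through that lemma, so they are unchanged.

In the proof of Theorem~\ref{thm:global}, refine the subsequence so that also $L_k\to\hat L$. The limit $\hat L$ satisfies \eqref{complete}. Hence $H$, regarded as a function of $(x,L)$, is positive definite at $(\hat x,\hat L)$, and $d$ and $s$ are continuous near this pair. Choose $t$ so that \eqref{armijo} holds at $(\hat x,\hat L)$, and conclude as before.
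\end{proof}

\section{Conclusion}\label{sec:final}

We have recovered the three convergence theorems of \cite{BGB} at full strength from elementary facts. The completeness condition enters the argument in two places. In Lemma~\ref{lem:dir} it makes $H(x)$ positive definite away from $X^*$, which is all that the stationarity of limit points requires. In Lemma~\ref{lem:step} it converts bounds on $\|Jd\|$ and $\|Ld\|$ into a bound on $\|d\|$, which leads to the quadratic rate. Neither use calls for a simultaneous diagonalization of $J$ and $L$.

\end{document}
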